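# Competitive Equilibrium for Dynamic Multi-Agent Systems under Uncertain Supply: Sharp Thresholds for Social Shaping and Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon markets in which controllable linear agents, some of them open-loop unstable, share a random supply. Consumption is quadratic in the input. Utilities are smooth, concave, negative definite, and separable in state and input. The supply is a finite Markov chain whose lowest level, called an outage, is positive and persists with probability $\pi$. We treat a single outage, and recurrent outages when the unstable modes are fully actuated. Eigenvalues of modulus $1$ or $1/\pi$ are excluded. Let $\mu$ be the smallest modulus of an unstable eigenvalue.

First, if $\pi\mu>1$, then on any compact set of strictly feasible initial states a bound on marginal utilities keeps the equilibrium price below any given threshold forever. Next, suppose $\pi\mu<1$ and the market contains a stable first-order load. For every choice of utilities there is then an open set of strictly feasible initial states on which the peak of every equilibrium price has a power-law tail with exponent $\ln\pi/\ln(\pi\mu)$. No bound on marginal utilities makes such a market affordable. For quadratic utilities we find a second threshold: an equilibrium exists at every strictly feasible state if $\pi\mu^2>1$, and none exists on that open set if $\pi\mu^2<1$. Finally, in a discounted market of identical scalar agents with a common two-point disturbance, we determine the admissible quadratic utilities exactly for a range of poles. They are described by a *lower* bound on the state weight.

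## I. Introduction

Markets offer a decentralized way to allocate a resource in a multi-agent system (MAS). Each agent responds to a price, and at a competitive equilibrium the responses balance supply and demand. Under convexity assumptions this allocation is efficient, also when agents have dynamics [1]–[4]. An efficient price, however, can be unaffordable. *Social shaping* [1], [2] addresses this by restricting the agents' utility functions so that the price stays below an agreed threshold.

Motivated by the Texas outage of 2021, Salehi, Chen, Ratnam, Petersen, and Shi [1] developed social shaping for linear agents with a known supply. Over a finite horizon, they showed that an upper bound on the state weights of quadratic utilities caps the price. Over an infinite horizon, they obtained an equilibrium for small initial states and proved that equilibrium prices eventually vanish. They left uncertainty as future work. Yet the length of an outage is not known while it lasts. It is therefore important to know whether equilibria still exist, and whether shaping still protects the agents, when supply is random.

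We answer both questions. The answers depend on the probability $\pi$ that an outage continues for one more period and on the modulus $\mu$ of the *slowest* unstable mode. Put $\kappa=\ln\pi/\ln(\pi\mu)$. Under Assumptions 1 and 2 below, and for strictly feasible initial states, there are three regimes.

| Regime | Equilibrium (quadratic utilities) | Peak price | Shaping by norm bounds |
|---|---|---|---|
| $\pi\mu>1$ | always exists | bounded | succeeds |
| $\pi\mu<1<\pi\mu^2$ | always exists | power law, $\kappa>2$ | fails |
| $\pi\mu^2<1$ | fails to exist | power law, $1<\kappa<2$, if agents must use bounded plans | fails |

The negative entries need one stable agent (Assumption 3). They hold, for each choice of utilities, on an open set of initial states that we construct near the boundary of the feasible set. They occur although supply is bounded away from zero, Slater's condition holds with a uniform margin, and all states and inputs are bounded.

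The cause is an implicit constraint. An efficient allocation must keep the unstable modes recoverable even if the outage never ends. That event has probability zero, so its shadow cost is carried by prices in ever less likely scenarios, and these prices grow like $(\pi\mu)^{-t}$. If $\pi\mu^2<1$, a price taker prefers to let its state drift and buy after the outage, and no price deters it.

Several of these ideas have precedents. Supporting prices in infinite-dimensional economies go back to Bewley [5] and Weitzman [6], and the limit argument in Theorem 1 is of that classical kind. Rockafellar and Wets [7] showed that implicit constraints in stochastic programs can require singular multipliers. The explosive part of our price has the form of a Blanchard–Watson bubble [8]. Lux and Sornette [9] computed the tail of such bubbles, and $\kappa$ is their exponent with the discount factor replaced by $\mu$. Their bubble is exogenous, whereas here every equilibrium is forced to contain one.

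The closest endogenous example we know is the scalar storage model of Bobenrieth, Bobenrieth, and Wright [10], [11], in which harvests can vanish and the long-run mean price is infinite. Stochastic dynamic electricity prices are studied in [12], [13]. The inequality $\pi\mu^2<1$ is the familiar condition for stabilizing a mode over an erasure channel [14], but here it marks the *failure* of equilibrium. To our knowledge, the two thresholds for markets of linear agents are new.

Section II formulates the problem. Section III constructs equilibria in bounded plans. Section IV describes price trajectories and settles social shaping. Section V treats existence for quadratic MAS. Section VI gives examples, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\mathbb E_t$ is expectation given the history up to time $t$. The letter $c$ denotes a positive constant that may change from line to line.

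## II. Problem Formulation

### A. The Dynamic Multi-agent Model

Each agent $i\in\{1,\dots,n\}$ evolves according to
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad t=0,1,\dots \tag{1}$$
It receives the utility $-F_i(x_i)-G_i(u_i)$ and consumes $u_i^\top H_iu_i$ units of resource, where $H_i>0$. After a change of input coordinates we take $H_i=I$. We stack states and inputs into $x\in\mathbb R^d$ and $u$, with block diagonal matrices $A$ and $B$. We write $F(x)=\sum_iF_i(x_i)$ and $G(u)=\sum_iG_i(u_i)$.

**Assumption 1.** Each pair $(A_i,B_i)$ is controllable, and $A$ has no eigenvalue of modulus $1$. The functions $F_i$ and $G_i$ are convex, continuously differentiable, zero at the origin, and positive elsewhere.

Choose coordinates within each agent so that $x=(x_+,x_-)$ and $A=\operatorname{diag}(A_+,A_-)$, where $A_+^{-1}$ and $A_-$ are Schur stable. The subscripts $\pm$ also denote the corresponding rows of $B$ and of other vectors. Let $\mu>1$ be the smallest eigenvalue modulus of $A_+$, with $\mu=\infty$ if $A$ is stable. Let $k$ be the size of the largest Jordan block among eigenvalues of modulus $\mu$.

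Let $\xi_t$ be a Markov chain on $\{0,\dots,m\}$ with $\xi_0=0$. Agent $i$ generates $a_i(t)\ge0$ units of resource, an amount that depends only on $\xi_t$. The total supply is $C(t)=C_{\xi_t}$, where $0<C_0<C_1\le\dots\le C_m$. State $0$ is the *outage*, and the other states are *normal*. Let $\pi=\mathbb P(\xi_{t+1}=0\mid\xi_t=0)$.

**Assumption 2.** We have $0<\pi<1$, no eigenvalue of $A$ has modulus $1/\pi$, and one of the following holds.

- (a) *Single outage:* $m=1$ and state $1$ is absorbing.
- (b) *Recurrent outages:* every state moves to $0$ in one step with positive probability, and $B_+$ has full row rank.

Case (b) includes independent, identically distributed supplies with finitely many levels. Its rank condition follows from controllability if each agent has at most one unstable eigenvalue, counted with multiplicity.

Assumptions 1 and 2 are in force throughout, except in the disturbance model of Section V-B. The next assumption is used only for negative results. It holds for any first-order thermostatic load with $0<|A_j|<1$.

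**Assumption 3.** For some agent $j$, the matrix $A_j$ is Schur stable and nonsingular, and either $x_j$ is scalar or $F_j$ is quadratic.

A *node* is a history $(\xi_0,\dots,\xi_t)$ of positive probability. It is an outage node or a normal node according to $\xi_t$. Prices and decisions are functions of the node. By (1), all successors of a node share the same state. A *plan* assigns an input to every node. It is *bounded* if its states and inputs are bounded uniformly over all nodes.

### B. Competitive Equilibrium

**Definition 1.** A *competitive equilibrium* consists of a price $\lambda_t\ge0$ with $\mathbb E\sum_t\lambda_t<\infty$, a plan $u$, and trades $e_i(t)$ with the following properties.

(i) Each agent attains a finite maximum in
$$\max\ \mathbb E\sum_{t=0}^\infty\big[-F_i(x_i(t))-G_i(u_i(t))+\lambda_te_i(t)\big]\quad\text{s.t. (1) and } e_i(t)\le a_i(t)-\|u_i(t)\|^2. \tag{2}$$

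(ii) At every node, $\sum_ie_i(t)=0$.

A *restricted equilibrium* is defined in the same way, with each agent confined to bounded plans.

The conditions on $\lambda$ lose no generality. A negative price allows unbounded payoffs. If $\mathbb E\sum_t\lambda_t=\infty$, some agent earns an infinite payoff by steering to the origin and then selling its supply.

Define
$$J(u)=\mathbb E\sum_{t=0}^\infty\big[F(x(t))+G(u(t))\big],\qquad \mathcal L(u)=J(u)+\mathbb E\sum_{t=0}^\infty\lambda_t\|u(t)\|^2. \tag{3}$$

**Proposition 1.** *A price as in Definition 1 and a plan $u$ belong to a competitive equilibrium if and only if $u$ minimizes $\mathcal L$ with a finite value and, at every node,*
$$\|u(t)\|^2\le C(t),\qquad \lambda_t\big(C(t)-\|u(t)\|^2\big)=0. \tag{4}$$
*The same holds for restricted equilibria, with the minimum taken over bounded plans.*

*Proof.* Wherever $\lambda_t>0$, an optimal agent chooses $e_i=a_i-\|u_i\|^2$. Problem (2) thus amounts to minimizing that agent's part of $\mathcal L$, and summing the trading constraints gives (4). Conversely, take $e_i=a_i-\|u_i\|^2-(C-\|u\|^2)/n$, as in [1]. ∎

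### C. Social Welfare Maximization

A plan is *feasible* if $J(u)<\infty$ and $\|u(t)\|^2\le C(t)$ at every node. It maximizes social welfare if it minimizes $J$ among feasible plans. Let
$$Z=\Big\{\sum_{t=0}^\infty A_+^{-t-1}B_+v_t:\ \|v_t\|^2\le C_0\Big\},\qquad \mathcal X_0=\{x:\ x_+\in\operatorname{int}Z\}. \tag{5}$$
The set $Z$ is compact, convex, and symmetric, and it has nonempty interior by controllability. The set $\mathcal X_0$ is the null controllable region for the supply $C_0$; see [15]. We call its points *strictly feasible*.

**Lemma 1.**

*(i) For each $\gamma$ there is $\rho$, independent of the utilities, such that every feasible plan with $\|x(0)\|\le\gamma$ satisfies $\|x(t)\|,\|u(t)\|\le\rho$ at all nodes. Moreover, $x(t),u(t)\to0$ almost surely, and $x_+(t)\in Z$ at every outage node.*

*(ii) For each compact $K\subset\mathcal X_0$ there are $T$ and $\eta>0$ such that every point of $K$ can be steered to the origin in $T$ steps with $\|u\|^2\le C_0-\eta$.*

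*Proof.* (i) The functions $F$ and $G$ are bounded away from zero outside any neighborhood of the origin. Hence $J<\infty$ gives $x(t),u(t)\to0$ almost surely. Along any path on which $x_+$ is bounded,
$$x_+(t)=-\sum_{s=0}^\infty A_+^{-s-1}B_+u(t+s). \tag{6}$$
Every node has positive probability, so it lies on such a path. Thus $x_+(t)\in\sqrt{C_m/C_0}\,Z$ at all nodes, and (6) holds on *every* path. Applying it to the path on which the outage never ends gives $x_+(t)\in Z$ at outage nodes. Finally, $x_-$ is bounded because the inputs are.

(ii) Choose $\theta<1$ with $x_+\in\theta Z$ on $K$, and put $\varepsilon=(1-\theta)/2$. Let $Z_N$ be the set of sums in (5) truncated to $t<N$. Then $Z=Z_N+A_+^{-N}Z$, and $Z_d$ is a neighborhood of the origin. For large $N$ we get $\theta Z\subset(\theta+\varepsilon)Z_N$. So $x_+$ can be steered to zero in $N$ steps with $\|u\|\le(\theta+\varepsilon)\sqrt{C_0}$. Then apply zero input until $x_-$ is small, and finish in $d$ steps with small inputs. ∎

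By part (i), every competitive equilibrium is a restricted equilibrium.

### D. Social Shaping Problem

Fix a compact set $K\subset\mathcal X_0$ and a corresponding radius $\rho$ from Lemma 1. Let $\Theta_\delta$ be the set of utility profiles in which every $\|\nabla F_i\|$ and $\|\nabla G_i\|$ is at most $\delta$ on the ball of radius $\rho$. It contains all quadratic profiles $F_i=x_i^\top Q_ix_i$, $G_i=u_i^\top R_iu_i$ with $\|Q_i\|,\|R_i\|\le\delta/(2\rho)$.

**Definition 2.** Given a threshold $\lambda^\dagger>0$, social shaping is *solvable on $K$* if some $\delta>0$ has the following property. For every profile in $\Theta_\delta$ and every $x(0)\in K$, a competitive equilibrium exists, and every competitive equilibrium satisfies $\lambda_t\le\lambda^\dagger$ at all nodes.

## III. Equilibria in Bounded Plans

Consider a feasible plan $u$ and a price $\lambda\ge0$ that satisfy (4) and $\mathbb E\sum_t\lambda_t<\infty$. Put
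$$\varphi(t)=\nabla F(x(t)),\qquad \psi(t)=\nabla G(u(t))+2\lambda_tu(t).$$
A *variation* is a pair $(y,v)$, defined on a node and its descendants, with $y(s+1)=Ay(s)+Bv(s)$. It is *finite* if it vanishes after some deterministic time. Its first-order effect at time $s$ is
$$D_s=\varphi(s)^\top y(s)+\psi(s)^\top v(s).$$
We call $(\lambda,u)$ *stationary* if $\mathbb E\sum_sD_s=0$ for every finite variation with $y(0)=0$. Let $J_t$ denote the conditional expected cost from a given node onward.

**Lemma 2.** *The pair $(\lambda,u)$ is a restricted equilibrium if and only if it is stationary. In that case there is a co-state $p(t)$, defined at every node, such that $\mathbb E\|p(t)\|\to0$ and*
$$p(t)=\varphi(t)+A^\top\mathbb E_tp(t+1),\qquad \psi(t)+B^\top\mathbb E_tp(t+1)=0, \tag{7}$$
$$\|p(t)\|\le c\,\mathbb E_t\sum_{s=t}^{t+d-1}\big(\|\varphi(s)\|+\|\psi(s)\|\big), \tag{8}$$
*where $c$ depends only on $(A,B)$. Every variation satisfies*
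$$\mathbb E_t\sum_{s=t}^{T-1}D_s=p(t)^\top y(t)-\mathbb E_t\big[p(T)^\top y(T)\big]. \tag{9}$$
*At every node, every bounded continuation $\hat u$ from the state $x(t)$ satisfies*
$$J_t(u)+\mathbb E_t\sum_{s\ge t}\lambda_s\big(C(s)-\|\hat u(s)\|^2\big)\le J_t(\hat u). \tag{10}$$

*Proof.* A finite variation preserves boundedness and changes finitely many terms of $\mathcal L$. Hence a restricted equilibrium is stationary.

Now suppose the pair is stationary. Fix a linear rule that steers any vector to the origin in $d$ steps. At a given node, define $p(t)^\top y$ as the value of $\mathbb E_t\sum_{s\ge t}D_s$ along the variation that this rule generates from $y$. This gives (8).

Any other finite variation starting from $y$ at that node gives the same value. Indeed, stationarity applies to the difference of the two variations, extended by zero to all other nodes. Using an arbitrary first input $v$ and the rule afterwards, we obtain
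$$p(t)^\top y=\varphi(t)^\top y+\psi(t)^\top v+\mathbb E_tp(t+1)^\top(Ay+Bv)$$
for all $y$ and $v$. This is (7), and summing it over time gives (9). We have $\mathbb E\lambda_t\to0$, so (8), Lemma 1, and bounded convergence give $\mathbb E\|p(t)\|\to0$.

Let $\hat u$ be a bounded continuation, and put $y=\hat x-x$ and $v=\hat u-u$. By convexity, replacing $u$ with $\hat u$ changes the time-$s$ term of $\mathcal L$ by at least $D_s$. Since $y(t)=0$ and $y$ is bounded, the right side of (9) tends to zero as $T\to\infty$. So $u$ minimizes the conditional version of $\mathcal L$ among bounded continuations. Together with (4), this gives (10). At the root it shows that $(\lambda,u)$ is a restricted equilibrium. ∎

The *$N$-step market* is obtained by stopping the sum in (2) at $N-1$ and adding the terminal utility $-F_i(x_i(N))$.

**Theorem 1.** *Let $x(0)\in\mathcal X_0$.*

*(i) A restricted equilibrium exists. Every sequence of $N$-step equilibria with $N\to\infty$ has a subsequence whose prices and plans converge at every node to those of a restricted equilibrium.*

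*(ii) Every restricted equilibrium maximizes social welfare.*

*(iii) There is $\varepsilon_0>0$ such that, in every restricted equilibrium, the price is zero at any node with $\|x(t)\|<\varepsilon_0$ and at all its descendants. In particular, the price almost surely vanishes after a finite time.*

*Proof.* (i) The $N$-step welfare problem is a finite-dimensional convex program with a compact feasible set and the Slater point $u=0$. By Lagrange duality it has an equilibrium $(\lambda^N,u^N)$. Let $\hat u$ be the steering plan of Lemma 1(ii), and let $J^N$ be the $N$-step cost. Comparing $u^N$ with $\hat u$ in the $N$-step Lagrangian gives
$$J^N(u^N)+\eta\,\mathbb E\sum_{t<N}\lambda^N_t\le J(\hat u).$$
Thus prices and inputs are bounded at each fixed node, and a diagonal subsequence converges at all nodes. By Fatou's lemma, the limit has finite cost and $\mathbb E\sum_t\lambda_t<\infty$. Condition (4) and each stationarity equation involve finitely many nodes, so they pass to the limit. Lemma 2 now applies.

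(ii) Feasible plans are bounded, so this follows from (10).

(iii) Let $G_0=\inf\{G(u):\|u\|^2\ge C_0\}>0$. Let $V(x)$ be the infimum of the total cost from $x$ over unconstrained deterministic input sequences. By controllability, $V(x)<G_0$ on some ball $\|x\|<\varepsilon_0$.

A sequence of cost below $G_0$ is bounded and has $\|u\|^2<C_0$ throughout. So (10) gives $J_t(u)\le V(x(t))$ whenever $\|x(t)\|<\varepsilon_0$. Every sample path costs at least $V(x(t))$, so almost every path costs exactly that amount. The supply constraint is therefore slack from this node onward, and the price is zero by (4). ∎

## IV. Price Trajectories and Social Shaping

### A. The Price During an Outage

Suppose an outage begins at a node at time $\sigma$. We write $z_\ell$ for the value of $p_+(\sigma+\ell)$ on the branch along which this outage continues.

**Lemma 3.** *Let $\|x(0)\|\le\gamma$, and let the utilities lie in $\Theta_\delta$ for the radius $\rho$ corresponding to $\gamma$. There is a constant $c$, depending only on $\gamma$, the dynamics, and the supply process, such that every restricted equilibrium has the following properties.*

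*(i) At every node, $\|p_-(t)\|\le c\delta$.*

*(ii) At every normal node, $\mathbb E_t\sum_{s\ge t}\lambda_s\le c\delta$, and $\mathbb E_t\|p(s)\|\le c\delta$ for all $s\ge t$.*

*(iii) Along every outage,*
$$z_\ell=\pi A_+^\top z_{\ell+1}+r_\ell,\qquad\|r_\ell\|\le c\delta. \tag{11}$$

*Proof.* (i) Iterating (7) and using $\mathbb E\|p(T)\|\to0$, we obtain
$$p_-(t)=\mathbb E_t\sum_{s\ge0}(A_-^\top)^s\varphi_-(t+s). \tag{12}$$
The bound follows because $A_-$ is stable.

(ii) It suffices to find a continuation that reaches the origin in a bounded number of steps and leaves a fixed margin of supply unused in every period. Its states and inputs obey the bound of Lemma 1(i), so its cost is at most $c\delta$. Then (10) bounds the prices, and (8) bounds the co-states.

In case (a), the first normal node on a path shares its state with an outage node, so $x_+\in Z$. The set $Z$ lies in the interior of the corresponding set for the supply $C_1$. Lemma 1(ii), with $C_1$ in place of $C_0$, gives the continuation. The future is deterministic from then on, so the price sum at later nodes is no larger.

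In case (b), every normal node shares its state with an outage node, so again $x_+\in Z$. By (5), there is $v$ with $\|v\|^2\le C_0$ and $z=A_+x_++B_+v\in Z$. Let $B_+^\dagger$ be a right inverse of $B_+$. For a small fixed $\varepsilon>0$, the input $v-\varepsilon B_+^\dagger z$ consumes at most $(C_0+C_1)/2$ and moves $x_+$ into $(1-\varepsilon)Z$. Continue by Lemma 1(ii).

(iii) In (7), the outage successor has probability $\pi$. All other successors are normal, and (ii) bounds their co-states. ∎

Define
$$\Phi=(\pi A_+^\top)^{-1},\qquad\Gamma=\frac{1}{2\sqrt{C_0}}B_+^\top (A_+^\top)^{-1}.$$
By Assumption 2, $\Phi$ has no eigenvalue of modulus one. Let $\Pi$ be its spectral projector for the eigenvalues of modulus greater than one. Then $\Pi=0$ exactly when $\pi\mu>1$. Otherwise,
$$\|\Phi^\ell\Pi\|\le c(\ell+1)^{k-1}(\pi\mu)^{-\ell}. \tag{13}$$

**Theorem 2.** *For each compact $K\subset\mathcal X_0$ there is a constant $M$, independent of the utilities, with the following property. Let $x(0)\in K$, let the utilities lie in $\Theta_\delta$, and consider any restricted equilibrium. Then $\lambda_t\le M\delta$ at normal nodes. For each outage beginning at a time $\sigma$, there is $\nu$ in the range of $\Pi$ with $\|\nu\|\le M\delta$ such that, as long as the outage lasts,*
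$$\|z_\ell-\Phi^\ell\nu\|\le M\delta,\qquad\Big|\lambda_{\sigma+\ell}-\|\Gamma\Phi^\ell\nu\|\Big|\le M\delta. \tag{14}$$

*Proof.* Constants may now depend on $K$. Normal nodes are covered by Lemma 3.

At the start of an outage, $\mathbb E_\sigma\sum_{s\ge\sigma}\lambda_s\le c\delta$. For $\sigma=0$, this follows from (10) and Lemma 1(ii). For $\sigma>0$, divide the bound at the preceding normal node by the transition probability. Hence $\|z_0\|\le c\delta$ by (8).

Solving (11) gives $z_\ell=\Phi^\ell z_0-\sum_{s<\ell}\Phi^{\ell-s}r_s$. Put $\nu=\Pi z_0-\sum_{s\ge0}\Phi^{-s}\Pi r_s$. Then
$$z_\ell-\Phi^\ell\nu=\Phi^\ell(I-\Pi)z_0-\sum_{s<\ell}\Phi^{\ell-s}(I-\Pi)r_s+\sum_{s\ge\ell}\Phi^{\ell-s}\Pi r_s.$$
All these series are dominated by geometric series. This proves the bound on $\nu$ and the first bound in (14).

By (4) and (7),
$$2\sqrt{C(t)}\,\lambda_t=\|\nabla G(u(t))+B^\top\mathbb E_tp(t+1)\|,\qquad \mathbb E_tp_+(t+1)=(A_+^\top)^{-1}\big(p_+(t)-\varphi_+(t)\big).$$
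With Lemma 3(i), these identities give $\big|\lambda_{\sigma+\ell}-\|\Gamma z_\ell\|\big|\le c\delta$. The second bound follows. ∎

### B. When Social Shaping Succeeds

**Theorem 3.** *If $\pi\mu>1$, a competitive equilibrium exists for every $x(0)\in\mathcal X_0$. Social shaping is solvable on every compact $K\subset\mathcal X_0$, with $\delta=\lambda^\dagger/M$.*

*Proof.* Here $\Pi=0$, so Theorem 2 gives $\lambda_t\le M\delta$ at every node of every restricted equilibrium. It remains to show that a restricted equilibrium is competitive. Its co-state is bounded, by Lemma 3 and (14).

Let $\hat u$ be any plan with $\mathcal L(\hat u)<\infty$. By convexity, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $F(x)\ge c_\varepsilon\|x\|$ when $\|x\|\ge\varepsilon$. Since $\mathbb EF(\hat x(T))\to0$, we get $\mathbb E\|\hat x(T)\|\to0$. So the last term in (9) tends to zero for $y=\hat x-x$, and convexity gives $\mathcal L(\hat u)\ge\mathcal L(u)$. ∎

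*Remark 1.* Lemma 2, Theorem 1, and the boundedness in Lemma 1 remain valid, with the same proofs, for any deterministic supply with $C_0\le C(t)\le C_m$. The price is then a summable sequence, so it is bounded, and so is $p$. The last argument gives a competitive equilibrium with bounded price on all of $\mathcal X_0$. The failures below are therefore caused by uncertainty.

### C. When Social Shaping Fails

Suppose now that $\pi\mu<1$, and define
$$\kappa=\frac{\ln\pi}{\ln(\pi\mu)}>1,\qquad\text{so that }(\pi\mu)^\kappa=\pi.$$
Take an eigenvector of $A_+$ whose eigenvalue has modulus $\mu$. In the real span of its real and imaginary parts, choose a point $\bar x_+\in\partial Z$. Then $\|A_+^t\bar x_+\|\le c\mu^t$.

Along the initial outage, put $b_t=\pi^tz_t^\top A_+^t\bar x_+$. By (11),
$$|b_{t+1}-b_t|=\pi^t|r_t^\top A_+^t\bar x_+|\le c\delta(\pi\mu)^t. \tag{15}$$
So $b=\lim_tb_t$ exists. It measures the explosive part of the co-state along the slowest unstable mode. The key step is to show that this part cannot be avoided.

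**Lemma 4.** *Let $\pi\mu<1$, and fix utilities for which Assumption 3 holds. There is a nonempty open set $\mathcal O\subset\mathcal X_0$ such that $b\ne0$ in every restricted equilibrium with $x(0)\in\mathcal O$.*

*Proof.* Let $\zeta\neq0$ be an outward normal to $Z$ at $\bar x_+$, and put $g_t=B_+^\top(A_+^\top)^{-t-1}\zeta$. By (5),
$$\zeta^\top\bar x_+=\sqrt{C_0}\sum_{t\ge0}\|g_t\|.$$
By controllability, $g_\tau\ne0$ for some $\tau$. The entries of $g_t$ belonging to the stable agent $j$ are zero.

*Step 1: agent $j$ values the resource at time $\tau$.* We claim that there are $\bar x_j$ and $\eta_0>0$ such that every restricted equilibrium with $\|x_j(0)-\bar x_j\|\le1$ satisfies
$$\|B_j^\top\mathbb E_\tau p_j(\tau+1)\|\ge\eta_0. \tag{16}$$
Inputs are bounded, so $\|x_j(t)-A_j^tx_j(0)\|\le h$ for a constant $h$ independent of $x(0)$. We use (12) for agent $j$.

If $F_j=x_j^\top Q_jx_j$, then $p_j(\tau+1)$ is within a fixed distance of $2WA_j^{\tau+1}x_j(0)$, where $W=\sum_s(A_j^\top)^sQ_jA_j^s>0$. Since $B_j^\top WA_j^{\tau+1}\ne0$, a suitable large $\bar x_j$ gives (16).

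If $A_j=\alpha$ is scalar, take $\omega=\alpha^{\tau+1}x_j(0)\ge h+1$. The terms of (12) are $\alpha^sF_j'(x_j(\tau+1+s))$. The term with $s=0$ is at least $F_j'(1)>0$. Terms with $|\alpha|^s\omega\ge h$ are nonnegative. In the remaining terms, $|x_j|\le2h$ and $|\alpha|^s<h/\omega$, so their sum is at least $-c/\omega$. Thus $p_j(\tau+1)\ge F_j'(1)/2$ for all large $\omega$, which gives (16).

Let $\bar x$ have the components $\bar x_+$ and $\bar x_j$, with its other stable coordinates zero. It lies on the boundary of $\mathcal X_0$. We let $x(0)\to\bar x$ within $\mathcal X_0$, and we use Lemma 3 with $\gamma=\|\bar x\|+1$. All estimates below are uniform in $x(0)$ and in the equilibrium.

*Step 2: the price at time $\tau$ diverges.* Along the endless initial outage, (6) gives $\zeta^\top x_+(0)=-\sum_tg_t^\top u(t)$. Therefore
$$\zeta^\top\big(\bar x_+-x_+(0)\big)\ge\|g_\tau\|\Big(\sqrt{C_0}-\sqrt{C_0-\|u_j(\tau)\|^2}\Big).$$
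So $u_j(\tau)\to0$ on this branch. On the other hand, (7) and (16) give
$$\|\nabla G_j(u_j(\tau))+2\lambda_\tau u_j(\tau)\|\ge\eta_0.$$
Since $\nabla G_j(0)=0$, it follows that $\lambda_\tau\to\infty$ on this branch. Hence $\Lambda:=\mathbb E\sum_t\lambda_t\ge\pi^\tau\lambda_\tau\to\infty$.

*Step 3: the slowest mode carries this price.* Apply (9) to the variation $(y,v)=(x,u)$ and let $T\to\infty$. Using $\nabla F(x)^\top x\ge0$, $\nabla G(u)^\top u\ge0$, and (4), we obtain
$$p(0)^\top x(0)\ge2C_0\Lambda.$$
Also, $\|p(0)\|\le c(1+\Lambda)$ by (8), and $\|p_-(0)\|\le c$. Consequently,
$$b_0=p_+(0)^\top\bar x_+\ge2C_0\Lambda-c(1+\Lambda)\|x(0)-\bar x\|-c\ \longrightarrow\ \infty.$$
By (15), $|b-b_0|$ stays bounded. So $b>0$ on the intersection $\mathcal O$ of $\mathcal X_0$ with a small open ball around $\bar x$. ∎

**Theorem 4.** *Let $\pi\mu<1$ and $x(0)\in\mathcal X_0$. Consider any restricted equilibrium, in particular any competitive equilibrium.*

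*(i) For some $c_1$ and all large $\lambda^\dagger$,*
$$\mathbb P\big(\sup_t\lambda_t>\lambda^\dagger\big)\le c_1(\lambda^\dagger)^{-\kappa}(\ln\lambda^\dagger)^{(k-1)\kappa}.$$

*(ii) If Assumption 3 holds and $x(0)\in\mathcal O$, then for some $c_2>0$ and all large $\lambda^\dagger$,*
$$\mathbb P\big(\sup_t\lambda_t>\lambda^\dagger\big)\ge c_2(\lambda^\dagger)^{-\kappa}.$$

*Proof.* (i) The price is bounded at normal nodes. By (13) and (14), it is at most $c(\ell+1)^{k-1}(\pi\mu)^{-\ell}$ at time $\sigma+\ell$ of an outage. Let $\ell_*$ be the first $\ell$ for which this bound exceeds $\lambda^\dagger$. Then $\ell_*=O(\ln\lambda^\dagger)$ and
$$\pi^{\ell_*}=\big((\pi\mu)^{\ell_*}\big)^\kappa\le\big(c(\ell_*+1)^{k-1}/\lambda^\dagger\big)^\kappa.$$
Each outage reaches time $\sigma+\ell_*$ with conditional probability $\pi^{\ell_*}$. By Theorem 1(iii), only outages that begin with $\|x(\sigma)\|\ge\varepsilon_0$ can have a positive price. Their expected number is at most $J(u)/\inf_{\|x\|\ge\varepsilon_0}F(x)<\infty$. A union bound gives the claim.

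(ii) Since $b\ne0$, we have $\|z_t\|\ge c(\pi\mu)^{-t}$ for large $t$. Let $\lambda^\circ_t$ be the price along the initial outage. Every path that leaves this outage passes through a normal node. So (8) and Lemma 3(ii) give
$$\|z_t\|\le c\Big(1+\max_{t\le s<t+d}\lambda_s^\circ\Big).$$
The initial outage lasts through time $t+d-1$ with probability $\pi^{t+d-1}$. For large $t$, the peak price on that event is at least $c(\pi\mu)^{-t}$. Choose the least $t$ for which this exceeds $\lambda^\dagger$. Then $\pi^t=((\pi\mu)^t)^\kappa\ge c(\lambda^\dagger)^{-\kappa}$. ∎

The exponent depends on neither the utilities nor the supply levels. When $k=1$, the two bounds agree up to a constant factor.

**Corollary 1.** *Suppose some $A_j$ is Schur stable and nonsingular, and let $\lambda^\dagger>0$. Social shaping is solvable on every compact $K\subset\mathcal X_0$ if and only if $\pi\mu>1$. Moreover, in the setting of Theorem 4(ii), the largest price in any $N$-step equilibrium tends to infinity with $N$.*

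*Proof.* Sufficiency is Theorem 3. If $\pi\mu<1$, fix quadratic utilities and let $K$ be a single point of $\mathcal O$. For any $\delta$, a small common multiple of these utilities lies in $\Theta_\delta$. This scaling multiplies restricted equilibrium prices by the same factor, so they remain unbounded. Thus either no competitive equilibrium exists or its price exceeds $\lambda^\dagger$.

If the largest $N$-step prices were bounded along a subsequence, Theorem 1(i) would give a restricted equilibrium with bounded price. This contradicts Theorem 4(ii). ∎

## V. Existence of Equilibrium for Quadratic MAS

### A. Random Supply

We now ask whether agents keep to bounded plans when they are not required to.

**Theorem 5.** *Let $F_i=x_i^\top Q_ix_i$ and $G_i=u_i^\top R_iu_i$, with $Q_i,R_i>0$.*

*(i) If $\pi\mu^2>1$, or if $\pi\mu^2=1$ and $k=1$, then a competitive equilibrium exists for every $x(0)\in\mathcal X_0$.*

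*(ii) If $\pi\mu^2<1$ and Assumption 3 holds, then no competitive equilibrium exists for any $x(0)\in\mathcal O$, although the social welfare problem has a solution.*

*Proof.* (i) By Theorem 3, we may assume $\pi\mu<1$. Take a restricted equilibrium. The probability that an outage began at time $t-\ell$ and is still in progress at time $t$ is at most $\pi^\ell$. Lemma 3, (13), and (14) give
$$\mathbb E\|p(t)\|^2\le c+c\sum_{\ell=0}^t(\ell+1)^{2k-2}(\pi\mu^2)^{-\ell}\le c(t+1).$$
Let $\mathcal L(\hat u)<\infty$ and $y=\hat x-x$. Then $\sum_t\mathbb E\|y(t)\|^2<\infty$, so $\liminf_t(t+1)\mathbb E\|y(t)\|^2=0$. By the Cauchy–Schwarz inequality, the last term in (9) tends to zero along a subsequence. Convexity gives $\mathcal L(\hat u)\ge\mathcal L(u)$.

(ii) Suppose a competitive equilibrium exists. It is also restricted, and $\pi\mu<1$, so $b\ne0$ by Lemma 4. Let $T_*$ be the first normal time. Define a variation as follows.

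1. In the first $d$ steps, steer $y$ deterministically from $0$ to $(A_+^d\bar x_+,0)$.
2. Set $v=0$ until time $\max\{d,T_*\}$.
3. From that time, steer $y$ to zero in $d$ steps by the linear rule of Lemma 2.

Since the utilities are quadratic,
$$\mathcal L(u+\varepsilon v)=\mathcal L(u)+\varepsilon\,\mathbb E\sum_tD_t+\varepsilon^2S,\qquad S=\mathbb E\sum_t\big[F(y(t))+G(v(t))+\lambda_t\|v(t)\|^2\big],$$
provided $S<\infty$. In that case the middle series converges absolutely by the Cauchy–Schwarz inequality.

The first $2d$ periods contribute a finite amount to $S$. While the outage continues, $\|y(t)\|\le c\mu^t$. If $T_*=t>d$, the final correction has size at most $c\mu^t$, and its conditional expected prices are bounded by Lemma 3(ii). Hence
$$S\le c+c\sum_t\pi^t\mu^{2t}<\infty.$$

For $T\ge2d$, the vector $y(T)$ is nonzero only if $T_*>T$ or $T-d<T_*\le T$. The first event contributes exactly $b_T$ to $\mathbb E[p(T)^\top y(T)]$. By Lemma 3(ii), the second contributes $O((\pi\mu)^T)$. So (9) gives
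$$\mathbb E\sum_tD_t=-b\ne0.$$
A small $\varepsilon$ with the sign of $b$ strictly lowers $\mathcal L$, contradicting Proposition 1. The welfare problem has a solution by Theorem 1. ∎

When $\pi\mu<1$, the inequality $\pi\mu^2>1$ is equivalent to $\kappa>2$. Thus, for $x(0)\in\mathcal O$ and $\pi\mu^2\ne1$, a restricted equilibrium is competitive exactly when its peak price has finite variance.

### B. Disturbances with a Constant Supply

The same mechanism operates when supply is certain and the dynamics are disturbed, even if all agents start at the origin. Consider $n$ identical scalar agents
$$x_i(t+1)=\mu x_i(t)+u_i(t)+w(t),\qquad x_i(0)=0,\qquad \mu>1.$$
The common disturbances $w(t)$ are independent, equal $\pm1$ with probability $1/2$, and are observed after $u(t)$ is chosen. The supply is the constant $n\bar u^2$, where $\bar u>\mu$. The feedback $u_i=-\mu x_i$ therefore leaves a fixed margin unused.

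Let $F_i=Qx_i^2$ and $G_i=Ru_i^2$, with $Q,R>0$. Because disturbances persist, we weight period $t$ by $\beta^t$, with $0<\beta<1$, both in (2) and in the summability condition on the price. Define
$$\chi(s)=\frac{(\mu-s)(1-\beta\mu s)}{\beta s},\qquad\bar s=\frac{\bar u-\mu}{\bar u-1}\in(0,1).$$

**Theorem 6.** *Suppose $1<\beta\mu^2<2$. This market has a competitive equilibrium if and only if $Q/R\ge\chi(\bar s)$. Whenever an equilibrium exists, its price is identically zero.*

*Proof.* At zero price, each agent uses the discounted linear quadratic regulator. The Riccati equation shows that its closed-loop pole $s_0$ lies in $(0,1/(\beta\mu))$ and satisfies $Q/R=\chi(s_0)$. The function $\chi$ decreases on this interval and is nonpositive on $[1/(\beta\mu),\mu]$. So $Q/R\ge\chi(\bar s)$ is equivalent to $s_0\le\bar s$.

Under this regulator, the supremum of $|u_i|$ is $(\mu-s_0)\sum_ts_0^t$, which is at most $\bar u$ exactly when $s_0\le\bar s$. The stated condition thus characterizes the existence of an equilibrium with zero price. It remains to show that no other equilibrium exists.

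An equilibrium plan maximizes welfare. By strict convexity the optimal plan is unique, so all agents act identically and solve the scalar problem with $|u|\le\bar u$.

Finite cost forces $|x|\le\bar x:=(\bar u-1)/(\mu-1)$, where $\bar x>1$. Indeed, from $x>\bar x$, a finite run of positive disturbances takes the state beyond $(\bar u+1)/(\mu-1)$. It then grows like $\mu^t$ in every scenario, and $\beta\mu^2>1$.

Let $V$ be the value function, which is convex and even. At a reached state $x$, the quantity $y(x)=\mu x+u$ is the unique minimizer of
$$R(y-\mu x)^2+\beta\,\mathbb EV(y+w)\quad\text{subject to }|y-\mu x|\le\bar u.$$
So $y$ is odd, and $u\le0$ when $x\ge0$. Also, $y$ is nondecreasing: if $x<x'$ and $y(x)>y(x')$, exchanging the two minimizers is feasible and strictly lowers the sum of the two objectives.

*The price is zero when $|x|<\bar x$.* Otherwise, by symmetry, some reached state $x\in(0,\bar x)$ has $u=-\bar u$. Then $y(x)+1<x$. By monotonicity, every reached state of modulus at most $x$ has successors of modulus less than $x$. Starting from zero, $x$ is never reached, a contradiction.

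*The states $\pm\bar x$ are never reached.* Otherwise, by symmetry, some node with $|x|<\bar x$ has $y=\bar x-1$. Follow the branch of positive disturbances from this node. At all later nodes on it, $x=\bar x$, $u=-\bar u$, and $y=\bar x-1$. Each exit from the branch leads to the state $\bar x-2\in(-\bar x,\bar x)$, where the price is zero.

Let $g_\ell$ be the value of $-(R+\lambda)u$ after $\ell$ steps along the branch, and let $g_*$ be its common value at the exits. Perturbing an input and cancelling the effect one period later gives the first-order condition
$$g_\ell=h+\frac{\beta\mu}{2}g_{\ell+1},\qquad h=\beta Q(\bar x-1)+\frac{\beta\mu}{2}g_*,\qquad\ell\ge0.$$
We have $g_0<R\bar u\le g_1$ and $\beta\mu<2$. Thus $g_{\ell+1}-g_\ell=(2/(\beta\mu))^\ell(g_1-g_0)$, and $(\beta\mu/2)^\ell g_\ell$ tends to some $b>0$. Iterating the condition gives
$$g_0=b+h\sum_{\ell\ge0}(\beta\mu/2)^\ell.$$

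Now let one agent raise its input at the starting node by $\varepsilon$, and cancel the accumulated deviation at the first exit, where the price is zero. Its conditional cost, including payments, changes by
$$2\varepsilon\Big(-g_0+h\sum_{\ell\ge0}(\beta\mu/2)^\ell\Big)+O\Big(\varepsilon^2\sum_{\ell\ge0}(\beta\mu^2/2)^\ell\Big)=-2b\varepsilon+O(\varepsilon^2).$$
This is negative for small $\varepsilon>0$, contradicting optimality. Hence the price is zero at every node. ∎

When $\beta\mu\bar s<1$, Theorem 6 reverses the prescription of the deterministic theory. Whatever the threshold $\lambda^\dagger$, shaping must bound $Q/R$ from below.

## VI. Illustrative Examples

### A. An Outage of Unknown Length

Consider two scalar agents with $A_1=1.2$, $A_2=0.9$, and $B_1=B_2=1$. Let $Q_1=R_1=\theta$ and $Q_2=R_2=1$. There is a single outage, with $C_0=1$ and $C_1=50$. Then $Z=[-5,5]$, and the two thresholds for $\pi$ are $25/36$ and $5/6$.

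We show that the failures are not confined to a thin boundary layer. Let $\pi\le3/4$, $\theta\le10^{-3}$, $x_2(0)=10$, and $x_1(0)\in[2.6,5)$.

When the outage ends, $|x_1|\le5$ and $|x_2|\le10$. The unconstrained regulators then consume less than $45$. So the price is zero and $p_i=2P_ix_i$, where $P_1\approx1.952\,\theta$ and $P_2\approx1.484$ solve the Riccati equations. During the outage, put $g_i(t)=\mathbb E_tp_i(t+1)/2$. By (7),
$$(R_i+\lambda_t)u_i(t)=-g_i(t),\qquad g_i(t)=\big(\pi Q_i+(1-\pi)P_i\big)x_i(t+1)+\pi A_ig_i(t+1).$$
Since $x_2(t)\ge20(0.9)^t-10$, summing the recursion gives, for $t\le3$,
$$g_2(t)\ge\frac{18(0.9)^3}{1-0.81\pi}-\frac{10}{1-0.9\pi}\ge2.$$
As $|u_2|\le1$, we get $\lambda_t\ge1$ in these four periods.

If $b=0$, summing the recursion for agent 1 gives $|g_1|\le62\theta$. Then $|u_1(t)|\le0.062$ for $t\le3$, and
$$x_1(4)\ge1.2^4(2.6)-0.062(5.368)>5,$$
which contradicts Lemma 1. Hence $b\ne0$. This is the only property of $\mathcal O$ used in Theorems 4 and 5.

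For $\pi=3/4$, an equilibrium exists and its peak price has tail exponent $\kappa\approx2.73$. For $\pi=1/2$, no equilibrium exists. By Theorem 3, the same market with $\pi=0.9$ has an equilibrium with bounded price, although its outage lasts longer on average.

### B. Persistent Disturbances

In Theorem 6, take $\mu=1.2$, $\beta=0.95$, and $\bar u=1.5$. Stabilization is possible with $64\%$ of the supply. Here $\bar s=0.6$ and $\chi(\bar s)\approx0.333$. Agents whose ratio $Q/R$ is at least $\chi(\bar s)$ trade at zero price forever. For less aggressive agents, no equilibrium exists.

## VII. Conclusion

For the class of markets studied here, uncertain supply creates two sharp thresholds. Bounds on marginal utilities guarantee affordability when $\pi\mu>1$ and, in the presence of a stable load, cannot do so when $\pi\mu<1$. For quadratic utilities, guaranteed existence of a competitive equilibrium is lost below $\pi\mu^2=1$. Requiring bounded plans restores existence and efficiency, but it does not remove the power-law price tail.

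Our results do not cover eigenvalues of modulus $1$ or $1/\pi$, the case $\pi\mu^2=1$ with $k>1$, recurrent outages with underactuated unstable modes, or supplies with a continuum of levels. It would also be useful to determine the least welfare loss at which a price cap can be enforced when $\pi\mu<1$.
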